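# POLYNOMIAL-TIME SIGNAL RECOVERY WITH $l_p$ GUARANTEES: FEWER MEASUREMENTS FOR SMALL $p$

Claude

*Autonomous unpublished manuscript*

## Abstract

For small $p$, $l_p$ minimization stably recovers all $s$-sparse signals in $R^N$ from fewer measurements than $l_1$ minimization needs. However, this guarantee concerns the global minimizer of a nonconvex problem. We show that a saving by a power of $p$ can be obtained in polynomial time. For every $0<p\le1$, we design a random sensing matrix with $O(s+(p\log(2/p))^{1/3}s\log(2N/s))$ rows and a polynomial-time decoder. The decoder satisfies the error bounds of $l_p$ minimization, with absolute constants, simultaneously for all signals and all noise vectors. The exponent $1/3$ improves to $1/2$ at the cost of a factor $2^{O(1/p)}$ in the running time. The optimal exponent without computational restrictions is $1$, which we do not reach. The main step is polynomial-time recovery from $O(s)$ measurements with noise amplification quasi-polynomial in $N/s$, at every sparsity level. We also give a version for partially sparse signals.

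*Mathematics Subject Classification:* 94A12, 68W20, 90C26.

*Keywords and phrases:* compressed sensing, $l_p$ minimization, instance optimality, Prony's method, partially sparse recovery.

## 1. Introduction

We study the recovery of a sparse or compressible signal $x\in R^N$ from measurements $y=Ax+\xi$, where $A\in R^{m\times N}$ and $\|\xi\|_2\le\epsilon$. A widely used model is

$$\min\|x'\|_p^p\quad\text{s.t.}\quad\|Ax'-y\|_2\le\epsilon,\tag{1.1}$$

with $0<p\le1$. In partially sparse signal recovery (PSSR), the signal also has a dense part, which is left out of the objective [2].

For $p=1$ the problem is convex, and recovering all $s$-sparse signals takes on the order of $s\log(N/s)$ measurements. The purpose of taking $p<1$ is to reduce this number. Chartrand and Staneva [7] introduced the restricted $p$-isometry property ($p$-RIP) and used it to show that

$$m=O\big(s+p\,s\log(2N/s)\big)\tag{1.2}$$

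Gaussian measurements suffice for exact recovery. Shen and Li [17] treated compressible signals. Wu, Li and Cao [19] derived the $p$-null space property ($p$-NSP) from the $p$-RIP and considered noisy and partially sparse signals. Up to the scaling of the noise, the conclusions of this theory have the form

$$\|x-x^*\|_2^p\le C\Big(\frac{\sigma_s(x)_p^p}{s^{1-p/2}}+\epsilon^p\Big),\qquad \|x-x^*\|_p^p\le C\big(\sigma_s(x)_p^p+s^{1-p/2}\epsilon^p\big),\tag{1.3}$$

where $\sigma_s(x)_p$ is the best $s$-term approximation error. Foucart, Pajor, Rauhut and Ullrich [12, Theorem 2.7] proved that the order in (1.2) is necessary for (1.3), whatever the decoder.

In these results $x^*$ is a global minimizer, and $l_p$ minimization is NP-hard in general [14]. The convergence theorem for reweighted least squares in [9] is local when $p<1$. It is therefore natural to ask whether an efficient algorithm can realize the saving that motivates (1.1).

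Two kinds of efficient methods use fewer measurements than $l_1$ minimization. Prony's method recovers every $s$-sparse vector from $2s$ moments, but the noise amplification of such measurements grows exponentially with $s$; see [10]. Spatial coupling [11] and peeling [1] use $O(s)$ measurements, but their guarantees concern a signal fixed before the matrix is drawn. To our knowledge, no published polynomial-time decoder attains (1.3) for all signals with a coefficient of $s\log(N/s)$ that tends to zero with $p$.

In this paper, we construct such decoders for specially designed random matrices. We first show that $O(s)$ measurements allow polynomial-time recovery of all $s$-sparse signals with noise amplification

$$\exp\big(O(L^3\log L)\big),\qquad L=\lceil\log(N/s)\rceil+3.$$

Thus only polylogarithmically many bits of precision are lost, even when $s$ is a power of $N$. We then obtain (1.3) with

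$$m=O\Big(s+\big(p\log(2/p)\big)^{1/\alpha}s\log(2N/s)\Big).\tag{1.4}$$

For $\alpha=3$ the running time is polynomial, uniformly in $p$. For $\alpha=2$ it has an additional factor $2^{O(1/p)}$, so it remains polynomial for $p\ge1/\log N$. Our decoders do not solve (1.1) for general matrices, and we make no attempt to obtain practical constants.

The construction attaches a short Prony-type sketch to every node of a forest of binary trees, with steeply decreasing weights. From an approximation to all the sketches, we predict them to much higher accuracy outside a tree-shaped set of $O(s)$ entries. Then $O(s)$ random measurements correct the exceptional entries, and the process is repeated.

Several ingredients come from earlier work. Recursive splitting with algebraic sketches is used in set reconciliation [16]. Subtracting a child from its parent appears in collision resolution [20]. Recovery of tree-sparse vectors from linearly many measurements is due to Baraniuk, Cevher, Duarte and Hegde [3]. Indyk and Price [15] combined it with a weighted multiscale transform for recovery in the earth mover distance. The new ingredients are the prediction step, Lemma 2.6, and its use in an iteration.

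The paper has two further sections. Section 2 treats recovery from $O(s)$ measurements. Section 3 trades measurements for stability, proves (1.4), and applies the result to PSSR.

We use the following notation. Logarithms are to base $2$, and $[N]=\{1,\dots,N\}$. The letter $C$ and the symbol $O$ refer to absolute constants. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and $\|A\|$ is the spectral norm. The inputs $y$ and $\epsilon>0$ of a decoder are rational. *Polynomial time* means polynomial in $N$ and their bit length. Finally,

$$\sigma_s(x)_p=\inf_{\|z\|_0\le s}\|x-z\|_p .$$

We will use the standard inequalities

$$\sigma_s(x)_q\le s^{1/q-1/p}\|x\|_p,\qquad \sigma_{2s}(x)_q\le s^{1/q-1/p}\sigma_s(x)_p\qquad(q\ge p).\tag{1.5}$$

## 2. Stable Sparse Signal Recovery from $O(s)$ Measurements

In this section, we fix $1\le s\le N$ and put

$$L=\lceil\log(N/s)\rceil+3,\qquad R=16L,\qquad B=L2^L .$$

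Our aim is the following theorem.

**Theorem 2.1.** *Let $\alpha\in\{2,3\}$. There are a random matrix $A\in R^{m\times N}$ with $m\le Cs$, generated in polynomial time, and a decoder with the following property. With probability at least $4/5$, we have $\|A\|\le1$, and for all $x$, $\xi$ and $\epsilon>0$, the output $x^*$ computed from $y=Ax+\xi$ and $\epsilon$ obeys*

$$\|x-x^*\|_2\le\exp(CL^\alpha\log L)\,\big(\sigma_s(x)_2+\|\xi\|_2+\epsilon\big).\tag{2.1}$$

*The decoder runs in polynomial time if $\alpha=3$, and in polynomial time multiplied by $2^{CL^2}$ if $\alpha=2$.*

Some growth of the factor in (2.1) is unavoidable. By [8], it must be at least of order $\sqrt{N/m}$.

### 2.1. Local codes and hard thresholding

We begin with a small matrix whose first rows decode very sparse vectors, and whose later rows allow larger supports.

**Definition 2.2** (Local code). A matrix $\Phi\in[-1,1]^{R\times B}$ is a *local code with constant* $\kappa\ge1$ if, for each $1\le a\le4L$, there is a map $D_a$ from $R^R$ to the $a$-sparse vectors such that

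$$\|D_a(f)-h\|_1\le\kappa\max_{j\le4a}|(\Phi h-f)_j|\tag{2.2}$$

for all $f$ and all $a$-sparse $h$.

Taking $f=h=0$ gives $D_a(0)=0$. Hence

$$\|h\|_1\le\kappa\max_{j\le4a}|(\Phi h)_j|\quad\text{for every $a$-sparse $h$, }a\le4L.\tag{2.3}$$

Also, $\|\Phi h\|_\infty\le\|h\|_1$ for every $h$.

**Lemma 2.3.** (i) *There is a local code with $\log\kappa=O(L^2)$ whose maps $D_a$ run in polynomial time.*

(ii) *There is a random matrix which, with probability at least $23/24$, is a local code with $\log\kappa=O(L)$. Its maps $D_a$ run in polynomial time multiplied by $2^{O(L^2)}$.*

**Proof.** (i) This is Prony's method on a grid. Put $t_i=i/B$, $\Phi_{ji}=t_i^{j-1}$ and $V=(2B)^R$. Measure a polynomial by the $l_1$ norm of its coefficients. The Lagrange polynomials of at most $R$ grid points have norm at most $V$. Therefore

$$\|w\|_\infty\le V\max_{j\le a}|(\Phi w)_j|\quad\text{for every $a$-sparse $w$}.\tag{2.4}$$

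Given $f$, choose a polynomial $c(t)=\sum_{l=0}^ac_lt^l$ of norm one with $\sum_lc_lf_{j+l}=0$ for $1\le j\le a$. Let $S$ consist of $a$ indices with the smallest values $|c(t_i)|$. Interpolation at $a+1$ points shows that $|c(t_i)|\ge1/(RV)$ for $i\notin S$. Define $D_a(f)$ as the vector supported on $S$ whose image under $\Phi$ agrees with $f$ in the first $a$ entries.

Let $h$ be $a$-sparse, and let $\delta$ be the maximum in (2.2). Then

$$\Big|\sum_ih_ic(t_i)t_i^{j-1}\Big|\le\delta\qquad(1\le j\le a).$$

By (2.4), $|h_ic(t_i)|\le V\delta$, so $\|h_{S^c}\|_1\le R^2V^2\delta$. The first $a$ entries of $\Phi(D_a(f)-h_S)$ are thus at most $2R^2V^2\delta$ in modulus. Another application of (2.4) gives (2.2) with $\kappa=3R^3V^3$.

(ii) Choose the entries independently and uniformly among the multiples of $1/(10B)$ in $[-1,1]$. Fix $2a$ columns, restricted to the first $4a$ rows. Let $\phi$ be one of them and let $E$ be the span of the others.

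By choosing a maximal minor of a basis of $E$, we find a set $J$ of $\dim E$ coordinates with the following property: on $E$, every other coordinate is a linear combination of those in $J$ with coefficients in $[-1,1]$. Suppose that $\phi$ is within $1/(10RB)$ of $E$ in the maximum norm. Then each coordinate of $\phi$ outside $J$ is within $1/(10B)$ of a number determined by $E$ and $\phi_J$. There are at least $2a$ such coordinates, so this event has probability at most $(5B)^{-2a}$.

There are at most $B^{2a}$ choices of the columns and of $\phi$. The total failure probability is therefore at most $\sum_{a\ge1}25^{-a}=1/24$. Outside this event, considering the largest entry of a $2a$-sparse vector $h$ gives

$$\|h\|_1\le10R^2B\max_{j\le4a}|(\Phi h)_j| .$$

Let $D_a(f)$ minimize the maximum in (2.2) over $a$-sparse vectors. This requires at most $B^a$ linear programs and gives $\kappa=20R^2B$. $\square$

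The next lemma is the known analysis of iterative hard thresholding [3, 6]. We include the short argument.

**Lemma 2.4.** *Let $\mathcal S$ be a nonempty family of subsets of $[n]$, each of size at most $t$. Let $G\in R^{m\times n}$ have independent uniform entries $\pm m^{-1/2}$, where $m\ge C(t+\log|\mathcal S|)$. With probability at least $9/10$, we have $\|G\|\le C(1+\sqrt{n/m})$ and*

$$\tfrac34\|h\|_2^2\le\|Gh\|_2^2\le\tfrac54\|h\|_2^2\tag{2.5}$$

*whenever $h$ is supported in a union of three members of $\mathcal S$.*

*On this event, let $h$ be supported in a member of $\mathcal S$, let $y=Gh+e$, and let $\rho>0$. One can compute $h'$ with*

$$\|h'-h\|_2\le5\|e\|_2+\rho$$

*using $O(\log(2+\|y\|_2/\rho))$ matrix-vector products and projections onto the vectors supported in a member of $\mathcal S$.*

**Proof.** Inequality (2.5) follows from [4, Lemma 5.1] and a union bound. The norm estimate is [18, Theorem 4.4.5].

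Start with $h^0=0$, and let $h^{i+1}$ be a projection of $w=h^i+G^T(y-Gh^i)$. Let $U$ be the union of the supports of $h$ and $h^{i+1}$. Optimality of the projection gives $\|h^{i+1}-h\|_2\le2\|(w-h)_U\|_2$. Since $w-h=(I-G^TG)(h^i-h)+G^Te$, (2.5) yields

$$\|h^{i+1}-h\|_2\le\tfrac12\|h^i-h\|_2+\sqrt5\,\|e\|_2 .$$

Iterate this inequality and use $\|h\|_2\le2(\|y\|_2+\|e\|_2)$. $\square$

We always take $m$ in this lemma to be a perfect square, so that $G$ is rational.

### 2.2. A weighted tree of sketches and its prediction

Assume for now that $s\ge L$, and put $k=2s$. Pad the signal with zeros and divide its coordinates into

$$M=\lceil N/B\rceil\le k/L$$

intervals of length $B$. Bisect each interval $L$ times. This gives $M$ binary trees whose nodes are intervals and whose leaves have length $L$. Write $d(v)$ for the depth of a node $v$. We regard $x_v$ as a vector in $R^B$, using the coordinates of its root.

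Fix a local code $\Phi$ with constant $\kappa$. For a number $0<\eta<1$, to be chosen in Section 2.3, put

$$\beta=\lceil\log(4\kappa^2/\eta)\rceil,\qquad T=3\kappa R^\beta,\qquad\Lambda=4\kappa RT/\eta.\tag{2.6}$$

Define the sketches $\mu_v$ and the linear map $F$ by

$$\mu_v=\Phi x_v,\qquad(Fx)_{v,j}=\Lambda^{-d(v)}j^{-\beta}\mu_{v,j}\quad(j\in[R]).$$

The sketch of an internal node is the sum of the sketches of its children. The number of rows of $F$ is $n\le2^{L+1}RM\le2^{L+5}k$.

**Definition 2.5** (Closed set). The *predecessor* of $(v,j)$ is $(v,j-1)$ if $j>1$. The predecessor of $(v,1)$ is $(\pi,1)$ if $v$ has parent $\pi$. A set of indices is *closed* if it contains the predecessors of its elements.

Every index has at most three successors. A closed set of size at most $t$ can therefore be described by $M$ bits for the roots and three bits for each element. Hence there are at most $2^{M+3t}$ such sets. Projection onto the vectors supported in these sets takes polynomial time, by dynamic programming over the number of indices used in each subtree.

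**The predictor.** Its input is a vector $z\in R^n$ and a number $\tau>0$. Choose a power-of-two multiple $\theta$ of $\tau$ with

$$2^{L+1}R\tau^2/k\le\theta^2\le2^{L+3}R\tau^2/k,$$

and put $f_{v,j}=\Lambda^{d(v)}j^\beta z_{v,j}/\theta$.

Let $\pi$ be an internal node whose children have depth $d$. A *proposal* $(v,h,a)$ consists of a child $v$, a vector $h\in R^B$ and an integer $a$. Make the following proposals in order.

1. Compute $X=D_L(f_\pi)$. If $\|\Phi X-f_\pi\|_\infty\le T\Lambda^{d-1}$, make the *inherited proposal* $(v,X_v,1)$, where $v$ is the left child.
2. For $a=1,\dots,L$ in turn, make the *direct proposal* $(v,D_a(f_v),a)$ for each child $v$.

Accept the first proposal for which

$$|(\Phi h-f_v)_j|\le2\kappa\Lambda^d\max(j,4a)^\beta\qquad(j\in[R]).\tag{2.7}$$

Set $\hat\mu_v=\Phi h$, and set $\hat\mu_{v'}=f_\pi-\Phi h$ for the other child $v'$. If no proposal is accepted, set both predictions to zero. Set $\hat\mu_v=0$ for roots as well. The output is

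$$\hat u_{v,j}=\theta\Lambda^{-d(v)}j^{-\beta}\hat\mu_{v,j}.$$

A node containing many nonzero entries can imitate a sparse one, so the predictor can accept wrong proposals. The following lemma bounds the total effect of these mistakes.

**Lemma 2.6.** *If $x$ is $k$-sparse and $\|z-Fx\|_2\le\tau$, then there is a closed set $S$ with*

$$|S|\le1000k,\qquad\|(Fx-\hat u)_{S^c}\|_2\le48\cdot2^L\sqrt R\,\eta\tau.\tag{2.8}$$

**Proof.** Dividing $x$, $z$ and $\tau$ by $\theta$, we may assume $\theta=1$.

Call a tree *bad* if it contains an entry of $z-Fx$ of modulus greater than one. There are at most $\tau^2$ bad trees, and together they have at most $2^{L+1}R\tau^2\le k$ indices. We put all these indices in $S$. In the remaining trees,

$$|f_{v,j}-\mu_{v,j}|\le\Lambda^{d(v)}j^\beta.\tag{2.9}$$

For an internal node $\pi$ of such a tree, define its *cost* as the least $J\ge0$ such that $|(Fx-\hat u)_{v,j}|\le3\eta$ for both children $v$ and all $j>J$. Every cost is at most $R$. We will show that the costs sum to at most $400k$.

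*Step 1: a bound for one node.* Suppose that $(v,h,a)$ is accepted at $\pi$, and put $d=d(v)$. By (2.7) and (2.9),

$$|(\Phi h-\mu_v)_j|\le3\kappa\Lambda^d\max(j,4a)^\beta\le T\Lambda^d.\tag{2.10}$$

We claim that the cost of $\pi$ is at most $8a'$ whenever $a\le a'\le4L$ and

$$\|\Phi h-\mu_v-\Phi e\|_\infty\le\eta\Lambda^d\quad\text{for some $a'$-sparse $e$}.\tag{2.11}$$

Indeed, (2.3), (2.10) and (2.11) give $\|e\|_1\le4\kappa^2\Lambda^d(4a')^\beta$. For $j>8a'$, it follows that

$$|(\Phi h-\mu_v)_j|\le4\kappa^22^{-\beta}\Lambda^dj^\beta+\eta\Lambda^d\le2\eta\Lambda^dj^\beta .$$

For the other child,

$$\hat\mu_{v'}-\mu_{v'}=(f_\pi-\mu_\pi)-(\Phi h-\mu_v).\tag{2.12}$$

The first term adds at most $\Lambda^{d-1}j^\beta\le\eta\Lambda^dj^\beta$. This proves the claim.

*Step 2: light nodes.* Call a node $v$ *light* if $\|x_v\|_0\le L$, and *heavy* otherwise. All leaves are light. Let $\pi$ be a light internal node with children at depth $d$. By (2.2) and (2.9),

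$$\|X-x_\pi\|_1\le\kappa R^\beta\Lambda^{d-1}\le\eta\Lambda^d .$$

The inherited proposal is therefore made and accepted. It satisfies $\|\Phi X_v-\mu_v\|_\infty\le\eta\Lambda^d$. By (2.12), the cost of $\pi$ is zero.

*Step 3: dividing the heavy nodes into segments.* There are at most $k/L$ heavy nodes at each depth, and hence at most $k$ in total. The heavy nodes without heavy children are disjoint, so there are at most $k/L$ of them. There are no more nodes with two heavy children than there are heavy nodes with none. These two classes have total cost at most $(2k/L)R=32k$.

The other heavy nodes have exactly one heavy child. They form at most $2k/L$ maximal paths, since each path ends directly above a node from one of the preceding classes. The light children of nodes on these paths are pairwise disjoint.

Go down each path, ending a *segment* as soon as its light children contain more than $L$ nonzero entries of $x$, or the path ends. There are at most $3k/L$ segments. The light children of any segment contain at most $2L$ nonzero entries.

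Fix a segment $v_1,\dots,v_t$. Let $v_{i+1}$ be the heavy child of $v_i$, let $w_i$ be its light child, and put

$$\delta_i=\max(1,\|x_{w_i}\|_0).$$

The sum of the $\delta_i$ over all segments is at most $2k$. By (2.2) and (2.9), the direct proposal for $w_i$ with $a=\delta_i$ satisfies (2.7). Thus some proposal with $a\le\delta_i$ is accepted at $v_i$.

If the accepted proposal is a direct proposal for $w_i$, then (2.11) holds with $e=h-x_{w_i}$ and $a'=2\delta_i$. The cost of $v_i$ is then at most $16\delta_i$. Let $i_0$ be the first index, if there is one, at which any other proposal is accepted. We bound the cost of $v_{i_0}$ by $R$. It remains to treat $i>i_0$.

*Step 4: a sparse representation along the rest of the segment.* If the proposal accepted at $v_{i_0}$ is inherited, put $Y=X$ and $i_1=i_0$. Otherwise it is a direct proposal for $v_{i_0+1}$, and we put $Y=h$ and $i_1=i_0+1$. In both cases $Y$ is $L$-sparse. The test for making the inherited proposal together with (2.9), or else (2.10), gives

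$$\|\mu_{v_{i_1}}-\Phi Y\|_\infty\le2T\Lambda^{d(v_{i_0})+1}.$$

For $i_1\le i\le t+1$, define

$$Z_i=Y-\sum_{i_1\le l<i}x_{w_l}.$$

By additivity of the sketches, $\mu_{v_i}-\Phi Z_i$ does not depend on $i$. Hence

$$\|\mu_{v_i}-\Phi Z_i\|_\infty\le2T\Lambda^{d(v_{i_0})+1}.\tag{2.13}$$

Let $Q$ be the union of the supports of $Y,x_{w_1},\dots,x_{w_t}$. Then $|Q|\le3L$. Every $Z_i$ and every $x_{w_i}$ is supported in $Q$, and its $q$-th entry belongs to

$$\{0,\ x_q,\ Y_q,\ Y_q-x_q\}.\tag{2.14}$$

Now fix $i_0<i\le t$. Let $(v,h,a)$ be the proposal accepted at $v_i$, and put $d=d(v)$. The right side of (2.13) is at most $2T\Lambda^{d-1}$. Put $W=x_{w_i}$ if $v=w_i$, and $W=Z_{i+1}$ if $v=v_{i+1}$. In either case,

$$\|\mu_v-\Phi W\|_\infty\le2T\Lambda^{d-1}.$$

If the proposal is direct, put $e=h-W$. If it is inherited, put $e=(Z_i)_v-W$. In the inherited case, $X=D_L(f_{v_i})$ satisfies $\|\Phi(X-Z_i)\|_\infty\le4T\Lambda^{d-1}$. Since $X-Z_i$ is $4L$-sparse, (2.3) gives $\|X-Z_i\|_1\le4\kappa T\Lambda^{d-1}$. Thus in both cases $e$ is $4L$-sparse and

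$$\|\Phi h-\mu_v-\Phi e\|_\infty\le6\kappa T\Lambda^{d-1}\le\tfrac12\eta\Lambda^d.\tag{2.15}$$

Moreover, by (2.14), apart from at most $\delta_i$ positions, every nonzero entry $e_q$ has $q\in Q$ and

$$|e_q|\in\{|x_q|,\ |Y_q|,\ |Y_q-x_q|,\ |Y_q-2x_q|\}.\tag{2.16}$$

*Step 5: each magnitude matters at only one depth.* By (2.10) and (2.15), $\|\Phi e\|_\infty\le2T\Lambda^d$. Consequently, (2.3) and (2.6) give

$$\|e\|_1\le2\kappa T\Lambda^d=\frac{\eta\Lambda^{d+1}}{2R}.$$

Delete from $e$ all entries of modulus at most $\eta\Lambda^d/(2R)$. This changes $\Phi e$ by at most $\eta\Lambda^d/2$ in the maximum norm, so the resulting vector satisfies the inequality in (2.11). The moduli of its nonzero entries lie in

$$I_d=\Big(\frac{\eta\Lambda^d}{2R},\ \frac{\eta\Lambda^{d+1}}{2R}\Big].$$

Let $n_i$ be the number of $q\in Q$ for which one of the four numbers in (2.16) lies in $I_d$. Step 1 applies with $a'=\delta_i+n_i\le4L$. The cost of $v_i$ is therefore at most $8(\delta_i+n_i)$.

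The intervals $I_d$ are disjoint, and the numbers in (2.16) do not depend on $i$. It follows that

$$\sum_{i>i_0}n_i\le4|Q|\le12L .$$

The segment thus costs at most $16\sum_i\delta_i+R+96L=16\sum_i\delta_i+112L$. The total cost of all nodes is at most

$$32k+32k+(3k/L)\,112L=400k .$$

*Step 6: the set $S$.* In addition to the bad trees, include the following indices:

- all indices of the roots;
- the index $(\pi,1)$ of each heavy node $\pi$;
- the first $J$ indices of both children of each node of cost $J$.

Only heavy nodes have positive cost, so $S$ is closed. Its size is at most $k+16k+k+800k\le1000k$. Outside $S$, every entry of $Fx-\hat u$ has modulus at most $3\eta\theta$. Since $\theta\sqrt n\le2^{L+4}\sqrt R\,\tau$, we obtain (2.8). $\square$

### 2.3. Compressible signal recovery in the presence of noise

We now alternate prediction and correction.

**Proof of Theorem 2.1.** Use Lemma 2.3(i) if $\alpha=3$ and Lemma 2.3(ii) if $\alpha=2$. Then $\log\kappa=O(L^{\alpha-1})$.

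If $s<L$, then $N\le B$. Let $A$ consist of the first $4s$ rows and $N$ columns of $\Phi/(RB)$. Apply $D_s$ to $RBy$, padded with zeros, and restrict the result to $[N]$. Treating the tail of $x$ as noise, we get (2.1) from (2.2). Assume from now on that $s\ge L$.

Apply Lemma 2.4 to the closed sets of size at most $1000k$. This gives a matrix $G$ with $O(s)$ rows and $\|G\|\le2^{O(L)}$. The two random choices succeed together with probability at least $4/5$. Choose a power of two $\eta=2^{-O(L)}$ such that

$$(5\|G\|+1)\cdot48\cdot2^L\sqrt R\,\eta\le1/10.\tag{2.17}$$

The matrix $F$ is block diagonal, with blocks of dimensions $2^{O(L)}$ and entries in $[-1,1]$. We may therefore choose an integer $\nu=2^{O(L)}$ such that

$$A=GF/\nu,$$

restricted to the original $N$ columns, has norm at most one.

*One round.* Suppose that $x'$ is $k$-sparse, that $\nu y=GFx'+\zeta$, and that $\|z-Fx'\|_2\le\tau$. Compute the prediction $\hat u$. Apply Lemma 2.4 to $\nu y-G\hat u$ with $\rho=\tau/10$, and add its output to $\hat u$. Call the result $z'$.

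Write $e=(Fx'-\hat u)_{S^c}$, with $S$ from Lemma 2.6. By (2.8) and (2.17),

$$\|z'-Fx'\|_2\le\|e\|_2+5\|Ge+\zeta\|_2+\tau/10\le\tau/5+5\|\zeta\|_2 .$$

In particular,

$$\|\zeta\|_2\le\tau/50\quad\Longrightarrow\quad\|z'-Fx'\|_2\le3\tau/10.\tag{2.18}$$

*A lower bound for $A$.* Every $k$-sparse $x'$ satisfies

$$\|Fx'\|_2\le50\|GFx'\|_2.\tag{2.19}$$

Otherwise, run one round with $y=0$, $z=0$ and $\tau=\|Fx'\|_2>0$. Implication (2.18) applies both to $x'$, with $\zeta=-GFx'$, and to the zero signal. The output is within $3\tau/10$ of both $Fx'$ and $0$, which is impossible.

Put $\Omega=\kappa\Lambda^LR^\beta$. By (2.6), $\beta=O(L^{\alpha-1})$ and $\log\Lambda=O(L^{\alpha-1}\log L)$. Therefore

$$\log\Omega=O(L^\alpha\log L).\tag{2.20}$$

Given $z$, define $\tilde x(z)$ on each leaf $v$ by restricting $D_L\big((\Lambda^Lj^\beta z_{v,j})_j\big)$ to $v$. Leaves have length $L$, so (2.2) gives

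$$\|\tilde x(z)-x'\|_2\le\Omega\|z-Fx'\|_2\tag{2.21}$$

for every $x'$. Taking $z=0$ and using (2.19), we obtain

$$\|x'\|_2\le50\nu\Omega\|Ax'\|_2\quad\text{for every $2s$-sparse $x'$}.\tag{2.22}$$

*The decoder.* Put $z_0=0$ and $\tau_i=2^{-i}\cdot100\nu\|y\|_1$. While $\tau_i>\epsilon$, apply one round to $(z_i,\tau_i)$. Round the entries of the result to multiples of $\tau_i/(10n)$, and clip them to $[-\tau_0,\tau_0]$. This defines $z_{i+1}$.

For each $i\ge0$, form a candidate by keeping the $s$ largest entries of $\tilde x(z_i)$ in $[N]$. Return a candidate $x^*$ with the smallest residual $\|Ax^*-y\|_2$. The number of rounds and all bit lengths are polynomial. The running times in the theorem now follow from Lemma 2.3.

To bound the error, let $x'$ be a best $s$-term approximation of $x$, and put

$$E=\|y-Ax'\|_2\le\|\xi\|_2+\sigma_s(x)_2 .$$

If $\|y\|_2\le E$, the first candidate is zero and has residual at most $E$.

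Otherwise, (2.19) gives $\|Fx'\|_2\le\tau_0$, so clipping never increases the error. By (2.18), the inequality $\|z_i-Fx'\|_2\le\tau_i$ passes from $i$ to $i+1$ whenever $\tau_i\ge50\nu E$. Hence some $z_i$ is within $50\nu E+\epsilon$ of $Fx'$. By (2.21), its candidate is within $2\Omega(50\nu E+\epsilon)$ of $x'$.

In either case, the choice of $x^*$ and the bound $\|A\|\le1$ give

$$\|A(x^*-x')\|_2\le2E+2\Omega(50\nu E+\epsilon).$$

Now (2.22) and (2.20) imply (2.1). $\square$

## 3. $l_p$ Guarantees for Sparse and Partially Sparse Signals

In this section, we remove the dependence of the error constant on $N/s$ by applying Theorem 2.1 to several shorter copies of the signal. We then choose their length according to $p$.

### 3.1. A trade-off between measurements and stability

Consider a bipartite graph with left vertex set $[N]$ and left degree $D$. Suppose that every set $S$ of at most $2k$ left vertices has at least $\frac78D|S|$ neighbors. Its adjacency matrix divided by $D$, denoted by $H$, then satisfies

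$$\|v_S\|_1\le\tfrac12\|v_{S^c}\|_1+2\|Hv\|_1\qquad(v\in R^N,\ |S|\le k).\tag{3.1}$$

This is the robust null space property of expanders. It is due to Berinde, Gilbert, Indyk, Karloff and Strauss [5]; see also [13, Theorem 13.11].

**Theorem 3.1.** *Let $1\le k\le N$ and $g\ge1$ be integers, and let $\alpha\in\{2,3\}$. There are a random matrix $A$, generated in polynomial time, with*

$$m\le Ck\Big(1+\frac{\log(2N/k)}g\Big)$$

*rows, and a decoder with the following property. With probability at least $1/2$, the columns of $A$ have Euclidean norm at most one, and for all $x$ and all $\|\xi\|_2\le\epsilon$, the output computed from $y=Ax+\xi$ and $\epsilon$ obeys*

$$\|x-x^*\|_2\le\Gamma\Big(\frac{\sigma_k(x)_1}{\sqrt k}+\epsilon\Big),\qquad\Gamma=\exp\big(Cg^\alpha\log(2g)\big).\tag{3.2}$$

*The decoder runs in polynomial time if $\alpha=3$, and in polynomial time multiplied by $2^{Cg^2}$ if $\alpha=2$.*

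**Proof.** We may assume $g\le\log(32N/k)$, since the largest such $g$ already gives $m=O(k)$. Put

$$N'=2^{g+9}k=O(N),\qquad D=8\lceil\log(32N/k)/g\rceil .$$

Choose $D$ independent uniformly random maps $[N]\to[N']$. Let $H_j\in\{0,1\}^{N'\times N}$ sum the coordinates in each fiber of the $j$-th map. Let $H$ be the stack of the $H_j$, divided by $D$.

Fix $t\le2k$ coordinates and expose their $Dt$ images one at a time. Each image repeats an earlier image under the same map with conditional probability at most $t/N'$. The probability of more than $Dt/8$ repetitions is thus at most

$$2^{Dt}(t/N')^{Dt/8}=\Big(2^{-g}\frac t{2k}\Big)^{Dt/8}\le\Big(\frac t{64N}\Big)^t .$$

There are at most $(3N/t)^t$ sets of $t$ coordinates. Hence (3.1) fails with probability at most $\sum_{t\ge1}(3/64)^t<1/20$.

Let $A_0$ be the matrix of Theorem 2.1 for dimension $N'$ and sparsity $2k$. Its parameter $L$ equals $g+11$. Let $\Gamma_0$ be the corresponding factor in (2.1). The first part of $A$ is the stack of the matrices

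$$\frac{A_0H_j}{2\lceil\sqrt D\rceil},\qquad j\in[D].$$

It has $O(kD)$ rows, and its columns have norm at most $1/2$.

Decode each block by Theorem 2.1. Let $w$ be the stack of the outputs, divided by $D$. By (1.5),

$$\sigma_{2k}(H_jx)_2\le\sigma_k(H_jx)_1/\sqrt k\le\sigma_k(x)_1/\sqrt k .$$

Applying the Cauchy–Schwarz inequality to the noise in the $D$ blocks gives

$$e:=\|Hx-w\|_1\le\sqrt{N'}\,\Gamma_0\big(\sigma_k(x)_1/\sqrt k+5\epsilon\big).\tag{3.3}$$

Let $x'$ minimize $\|x'\|_1+3\|Hx'-w\|_1$. This is a linear program. Put $v=x-x'$ and $e'=\|Hx'-w\|_1$, and let $S$ index the $k$ largest entries of $x$. Comparison with $x$ gives

$$\|v_{S^c}\|_1-\|v_S\|_1+3e'\le2\sigma_k(x)_1+3e .$$

By (3.1), $\|v_S\|_1\le\frac12\|v_{S^c}\|_1+2(e+e')$. These two inequalities imply $\frac12\|v_{S^c}\|_1+e'\le2\sigma_k(x)_1+5e$, and hence

$$\|v\|_1\le6\sigma_k(x)_1+17e.\tag{3.4}$$

If $k<g$, return $x'$. Since $\|v\|_2\le\sqrt{g/k}\,\|v\|_1$, (3.2) follows from (3.3) and (3.4).

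If $k\ge g$, put $t=\lfloor k/g\rfloor$. Apply Lemma 2.4 to all subsets of $[N]$ of size $t$, obtaining a matrix $G_1$, and append $G_1/2$ to $A$. Its $O(t\log(2N/t))$ rows are within the stated bound.

The new measurements provide $G_1v$ with error at most $2\epsilon$. Let $U$ index the $t$ largest entries of $v$. Splitting $v_{U^c}$ into blocks of $t$ entries in decreasing order of modulus, and using (2.5), gives

$$\|v_{U^c}\|_2\le\|v\|_1/\sqrt t,\qquad\|G_1v_{U^c}\|_2\le2\|v\|_1/\sqrt t .$$

Lemma 2.4, with $h=v_U$ and $\rho=\epsilon$, therefore returns $v'$ with

$$\|v-v'\|_2\le11\|v\|_1/\sqrt t+11\epsilon .$$

Return $x^*=x'+v'$. Since $t\ge k/(2g)$, (3.3) and (3.4) prove (3.2) with the factor $C\sqrt g\,2^{g/2}\Gamma_0$. The total failure probability is at most $1/5+1/20+1/10<1/2$. $\square$

### 3.2. The error bounds of $l_p$ minimization in polynomial time

Recall that $A$ has the *$p$-NSP of order $s$* if $\|v_S\|_p<\|v_{S^c}\|_p$ for all nonzero $v$ with $Av=0$ and all $|S|\le s$. This holds exactly when every $s$-sparse $x$ is the unique minimizer of $\|x'\|_p$ subject to $Ax'=Ax$ [12, Lemma 2.2].

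We can now prove the main result.

**Theorem 3.2.** *Let $1\le s\le N$, $0<p\le1$ and $\alpha\in\{2,3\}$. There are a random matrix $A$, generated in polynomial time, with*

$$m\le Cs+C\big(p\log(2/p)\big)^{1/\alpha}s\log(2N/s)\tag{3.5}$$

*rows, and a decoder such that the following hold with probability at least $1/2$.*

(i) *The columns of $A$ have Euclidean norm at most one, and $A$ has the $p$-NSP of order $s$.*

(ii) *For all $x\in R^N$ and all $\|\xi\|_2\le\epsilon$, the output computed from $y=Ax+\xi$ and $\epsilon>0$ obeys*

$$\|x-x^*\|_2^p\le C\Big(\frac{\sigma_s(x)_p^p}{s^{1-p/2}}+\epsilon^p\Big)\tag{3.6}$$

*and*

$$\|x-x^*\|_p^p\le C\big(\sigma_s(x)_p^p+s^{1-p/2}\epsilon^p\big).\tag{3.7}$$

*For $\alpha=3$, the decoder runs in polynomial time, uniformly in $p$. For $\alpha=2$, it runs in polynomial time multiplied by $2^{C/p}$. All constants are independent of $p$, $s$ and $N$.*

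**Proof.** Put

$$g=\big\lceil(p\log(2/p))^{-1/\alpha}\big\rceil .$$

Then $g^\alpha\log(2g)=O(1/p)$. The factor in (3.2) thus satisfies $\Gamma^p\le C_0$ for an absolute integer $C_0$, independently of $k$.

Put $k=9C_0^2s$. If $k\le N$, use the matrix and decoder of Theorem 3.1. They give (3.5) and the stated running times. If $k>N$, use the identity matrix and return $y$, for which (3.2) holds trivially.

Let $Av=0$ and $v\ne0$. Apply (3.2) to $v$ and $-v$, which have the same measurements, and let $\epsilon\to0$. With (1.5), this gives

$$\|v\|_2\le\Gamma\sigma_k(v)_1/\sqrt k\le\Gamma k^{1/2-1/p}\|v\|_p .$$

For $|S|\le s$, Hölder's inequality now yields

$$\|v_S\|_p^p\le s^{1-p/2}\|v\|_2^p\le C_0(s/k)^{1-p/2}\|v\|_p^p\le\tfrac13\|v\|_p^p .$$

This proves (i).

For (ii), let $x''$ be the output satisfying (3.2), and let $x^*$ keep its $k$ largest entries. Let $x'$ be a best $k$-term approximation of $x$. By (3.2) and (1.5),

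$$\|x^*-x'\|_2\le2\|x''-x\|_2+2\sigma_k(x)_2\le4\Gamma\big(s^{1/2-1/p}\sigma_s(x)_p+\epsilon\big).$$

Since $\|x-x'\|_2\le s^{1/2-1/p}\sigma_s(x)_p$ and $\Gamma^p\le C_0$, we obtain (3.6). Finally, $x^*-x'$ is $2k$-sparse, so

$$\|x-x^*\|_p^p\le\sigma_k(x)_p^p+(2k)^{1-p/2}\|x^*-x'\|_2^p .$$

This gives (3.7). $\square$

In particular, for these matrices and noiseless $s$-sparse signals, the decoder computes the global $l_p$ minimizer to any prescribed accuracy.

### 3.3. Partially sparse signals

Write $x=(x_1,x_2)$, where $x_1\in R^{N-r}$ is compressible and $x_2\in R^r$ is arbitrary. Following [19], we say that $(A_1,A_2)$ has the *$p$-NSP of order $s$ for PSSR* if $A_2$ has full column rank and $\|v_S\|_p<\|v_{S^c}\|_p$ whenever $|S|\le s$, $v\ne0$, and $A_1v$ lies in the range of $A_2$. The projection argument of [2, 19] shows that the dense part costs only $r$ further measurements.

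**Corollary 3.3.** *Let $A\in R^{m\times(N-r)}$ satisfy the conclusions of Theorem 3.2, and let $A_2\in R^{(m+r)\times r}$ have full column rank. Let the columns of $U$ be an orthonormal basis of the orthogonal complement of the range of $A_2$, and put $A_1=UA$. Then $(A_1,A_2)$ has the $p$-NSP of order $s$ for PSSR.*

*If $y=A_1x_1+A_2x_2+\xi$ with $\|\xi\|_2\le\epsilon$, then decoding $U^Ty$ gives $x_1^*$ satisfying (3.6) and (3.7) for $x_1$. Moreover, $x_2^*=A_2^\dagger y$ satisfies*

$$\|x_2-x_2^*\|_2\le\|A_2^\dagger\|\,\epsilon .$$

**Proof.** The vector $A_1v$ lies in the range of $A_2$ exactly when $Av=0$. This proves the first assertion. The error bounds follow from

$$U^Ty=Ax_1+U^T\xi,\qquad A_2^\dagger y=x_2+A_2^\dagger\xi .$$

Rounding $U^Ty$ to a rational vector within distance $\epsilon$ changes only the constants. $\square$

**Remark 3.4.** Recovery of all $2s$-sparse signals by $l_1$ minimization requires $m\ge s\ln(N/4s)/\ln9$ for every matrix [12, Lemma 2.4]. When $p$ is sufficiently small and $N/s$ is sufficiently large, (3.5) is smaller than this by an arbitrarily large factor.

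Theorem 3.1 also gives a saving when the noise amplification is only a small power of $N/s$. Fix $\gamma>0$, let $N/s$ be large, and take $g$ to be a sufficiently small multiple of $\sqrt{L/\log L}$, with $L$ as in Section 2. With $\alpha=2$ and $k=s$, we obtain polynomial-time recovery with $\Gamma\le(N/s)^\gamma$ from at most $C_\gamma s\sqrt{L\log L}$ measurements.

On the other hand, (3.5) falls short of the optimal order (1.2). Whether a polynomial-time decoder can attain (1.3) with $O(s+ps\log(2N/s))$ measurements remains open.
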